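# The Capacity of Sign-Constrained SVM-Pairwise

Claude

*Autonomous unpublished manuscript*

**Abstract:** SVM-pairwise classifies an object by a weighted sum of its similarities to the training examples. Its sign-constrained version requires each weight to have the sign of the corresponding label. In this paper, we ask which labelings this machine can fit when the similarity matrix is indefinite. For large symmetric matrices with generic eigenvectors, we prove that the answer is decided by one number: the location $m$ of the Cauchy distribution fitted to the eigenvalues by maximum likelihood. If $m>0$, almost all labelings are fitted. If $m<0$, almost all labelings leave a training loss bounded away from zero. For orthogonally invariant matrices the transition is exact: either every training example can be classified correctly, or every feasible weight vector errs on a constant fraction of them. Finally, we show that Cover's capacity of two examples per dimension is the endpoint of a line of thresholds, and that an arbitrarily small fraction of negative eigenvalues can destroy the ability to fit.

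## 1 Introduction

Many useful similarity measures, such as alignment scores of biological sequences, are not positive semidefinite. *SVM-pairwise* [16] avoids this difficulty by treating the similarities to the $n$ training examples as ordinary features. Whenever the similarity matrix $K$ is nonsingular, the resulting linear classifier can fit any labeling, whatever the signs of the eigenvalues.

Tajima et al. [23] proposed to constrain the weight of each positive example to be non-negative and that of each negative example to be non-positive. The constraints improved the prediction in all twelve of their protein classification tasks, and weak regularization tended to work best. These constraints depend on the labels, so the classical capacity formulas do not say how restrictive they are. One negative eigenvalue already excludes some labeling. How indefinite can $K$ be before a *typical* labeling is excluded?

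In this paper, we answer this question for matrices with generic eigenvectors. One might expect the trace of $K$, or the proportion of positive eigenvalues, to be the relevant quantity. Neither is. Fit a Cauchy distribution to the eigenvalues by maximum likelihood, and let $m$ be its location. The machine fits a typical labeling when $m>0$ and fails when $m<0$. We prove this for the training loss on deterministic matrices (Theorem 6.1). Under one more condition, which holds for orthogonally invariant matrices, we prove it for exact separation (Theorem 6.2).

The proof starts from a change of coordinates in the plane, after which the condition $m>0$ says that a certain angle is obtuse. We then design a message passing algorithm that finds suitable weights whenever the angle is obtuse. When $m<0$, the same algorithm applied to $-K$ finds a dual certificate that no good weights exist.

Section 2 reviews earlier work. Section 3 formulates the problem, and Section 4 introduces the Cauchy location. Section 5 presents the algorithm, from which Section 6 deduces the main results. Section 7 gives examples, and Section 8 concludes. The longer proofs are collected in Section 9.

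## 2 Related Work

Learning with indefinite similarities has a large literature. A common approach repairs the matrix by clipping or shifting its spectrum [5], or by learning a nearby kernel [17]. Balcan and Blum [3] defined good similarity functions through non-negative weights multiplied by labels. Tajima et al. [23] imposed such signs during training and analyzed two optimization algorithms. We are not aware of any capacity analysis of this machine. The question of when *all* labelings can be fitted is classical: it is the sign non-reversal property of P-matrices [13], which for symmetric matrices means positive definiteness.

Cover [8] and Gardner [14] showed that a linear classifier fits two random labels per dimension. Weight signs fixed in advance halve this number [2]. Correlated patterns have been studied with independent left and right singular vectors, by the replica method [22] and recently by rigorous methods [20]. In our problem the left and right singular vectors coincide up to sign, and the same labels act on the rows and on the columns. This is why the signs and the sizes of the eigenvalues enter the threshold.

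Fitting a labeling is equivalent to a certain zero-sum game having a positive value. For a square game with independent, continuous, symmetrically distributed payoffs, Cover [9] showed that this has probability $1/2$. The fluctuations of the value were recently studied for independent payoffs [7, 25] and for Haar orthogonal payoff matrices [7]. In those square models the two signs are equally likely by symmetry. Our result determines the sign of the value for orthogonally invariant symmetric matrices with a general spectrum. The conic kinematic formula [1] does not cover this case, because the graph of such a matrix is not a uniformly random subspace.

Several of our tools are borrowed. The algorithm is a two-column instance of orthogonal, or vector, approximate message passing [18, 21]. We use it as a proof device in the manner of Bolthausen [4], and we take its state evolution from Dudeja, Sen and Lu [11]. The change of coordinates is the planar case of the normalization of Tyler [24] and Forster [12]. The passage from approximate to exact solutions uses a norm equivalence of Kashin's type [15]. Our contributions are the threshold itself and the construction of an iteration that converges all the way up to it.

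## 3 Sign-Constrained SVM-Pairwise

Let $K\in\mathbb R^{n\times n}$ be a symmetric similarity matrix, and let $y\in\{\pm1\}^n$ be the labels. The learning problem of [23] is to minimize

$$
P(w):=\frac{\lambda}{2}\|w\|^2+\operatorname{Loss}(w),\qquad
\operatorname{Loss}(w):=\frac1n\sum_{i=1}^n\max\bigl(0,1-y_i(Kw)_i\bigr),
$$

subject to $y_iw_i\ge0$ for all $i$. We denote the minimizer by $w_\star$.

Put $Y:=\operatorname{diag}(y)$, $G:=YKY$ and $a:=Yw$. The constraints become $a\ge0$, and the vector of margins is $Ga$. Inequalities between vectors are entrywise. A labeling is *realizable* if some $a\ge0$ satisfies $Ga>0$.

If $K$ is positive definite, the hard-margin kernel SVM realizes every labeling. Suppose instead that $K$ has an eigenvector $v$ with a non-positive eigenvalue, and choose $y$ so that $b:=Yv\ge0$. Then $\langle b,Ga\rangle=\langle Gb,a\rangle\le0$ for all $a\ge0$, so this labeling is not realizable.

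To study typical labelings, we take a deterministic sequence $K=K_n$ and draw $y$ uniformly from $\{\pm1\}^n$. The phrase *with high probability* means with probability tending to one, that is, for all but $o(2^n)$ labelings. We use the following conditions.

- **(A1)** The empirical distribution of the eigenvalues converges weakly to a probability measure $\nu$ on $\mathbb R$ with no atom of mass $1/2$ or more.
- **(A2)** For every non-real $z$, every $j\in\{1,2\}$ and every $\epsilon>0$, the largest absolute entry of $(K-zI)^{-j}-n^{-1}\operatorname{tr}\bigl((K-zI)^{-j}\bigr)I$ is $O(n^{-1/2+\epsilon})$.
- **(A3)** There is $\kappa>0$ such that, for all large $n$ and all $v\in\mathbb R^n$,
$$\|v\|_1+\|Kv\|_1\ge\kappa\sqrt n\,\bigl(\|v\|^2+\|Kv\|^2\bigr)^{1/2}.$$

Condition (A2) is a resolvent form of the generic eigenvector condition of [11]. Some condition of this kind is necessary, since a diagonal matrix with a single negative entry realizes no labeling. Condition (A3) is used only for exact separation.

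We call a random matrix $K=O\Lambda O^\top$ *orthogonally invariant* if $O$ is Haar distributed and independent of the diagonal matrix $\Lambda$.

**Lemma 1.** *An orthogonally invariant sequence that satisfies (A1) almost surely also satisfies (A2) and (A3) almost surely, with $\kappa$ depending only on $\nu$.*

The proof is in Subsection 9.1.

## 4 Cauchy Location of the Spectrum

The likelihood equations for fitting a Cauchy distribution with location $m$ and scale $s>0$ to $\nu$ are

$$
\int\frac{x-m}{(x-m)^2+s^2}\,d\nu(x)=0,\qquad
\int\frac{s^2}{(x-m)^2+s^2}\,d\nu(x)=\frac12. \tag{1}
$$

When no atom has mass $1/2$ or more, these equations have a unique solution, and $m+is$ is known as the conformal barycenter of $\nu$ [6, 10]. We call $m$ the *Cauchy location*. Replacing $K$ by $K+tI$ adds $t$ to $m$. Replacing $K$ by $-K$ negates $m$ and preserves (A1)–(A3).

To see why $m$ matters, regard the graph

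$$\mathcal L:=\{(u,Gu)\mid u\in\mathbb R^n\}$$

as a space of $n\times2$ matrices. We look for an element of $\mathcal L$ whose rows all lie in the open positive quadrant. An eigenvector with eigenvalue $x$ gives an element whose rows are multiples of $(1,x)$.

Apply the linear map $(\zeta_1,\zeta_2)\mapsto(s\zeta_1,\zeta_2-m\zeta_1)$ to every row. The direction $(1,x)$ becomes $(s,x-m)$, and (1) says exactly that these directions, once normalized, have second moment $I/2$. The quadrant becomes the cone spanned by $(s,-m)$ and $(0,1)$. Its angle is obtuse if and only if $m>0$.

Suppose that $m>0$, and write $Q:=[0,\infty)^2$. Composing the map above with a rotation, we obtain an invertible $2\times2$ matrix $J$ such that

$$
\mathcal T:=J\,(0,\infty)^2\supset Q\setminus\{0\},\qquad
\int e(x)e(x)^\top d\nu(x)=\frac12I, \tag{2}
$$

where $p(x):=J(1,x)^\top$ and $e(x):=p(x)/\|p(x)\|$. Distinct values of $x$ give distinct lines. By (A1), therefore,

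$$
\nu\{x\mid e(x)\in E_1\cup E_2\}<1\quad\text{for any two lines }E_1,E_2\text{ through the origin.} \tag{3}
$$

## 5 Message Passing Algorithm

In this section, we assume that $m>0$ and construct an element of $\mathcal L$ that is close to a positive matrix.

### 5.1 Projection Step and Spectral Step

The algorithm alternates two steps. The projection step is specified by a closed convex set $\mathcal C\subset\mathbb R^2$ and a covariance matrix $\Sigma\succ0$. Let $h$ be the Euclidean projection onto $\mathcal C$, let $\xi\sim\mathcal N(0,\Sigma)$, and define

$$
A:=\mathbb E\,\nabla h(\xi),\qquad r(\zeta):=h(\zeta)-A\zeta,\qquad \Phi:=\mathbb E\,r(\xi)r(\xi)^\top. \tag{4}
$$

The matrix $A$ is symmetric because $h$ is the gradient of a convex function. Gaussian integration by parts gives

$$
\mathbb E\,h(\xi)\xi^\top=A\Sigma,\qquad \mathbb E\,r(\xi)\xi^\top=0. \tag{5}
$$

The spectral step is specified by a $2\times2$ matrix function $B(x)$. For an $n\times2$ matrix $R$ with columns $R_1,R_2$, we write $B(G)R$ for the matrix whose $j$th column is $B_{j1}(G)R_1+B_{j2}(G)R_2$.

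> **Algorithm 1.** Draw the rows of $\Xi^0\in\mathbb R^{n\times2}$ independently from $\mathcal N(0,\Sigma)$, independently of $y$. For $k=0,1,2,\dots$:
>
> 1. Set $R^k:=r(\Xi^k)$, where $r$ acts on each row.
> 2. Set $\Xi^{k+1}:=B(G)R^k$.

The main difficulty is to choose $\mathcal C$, $\Sigma$ and $B$ consistently. The next lemma shows that this is possible however little the angle of $\mathcal T$ exceeds $\pi/2$.

**Lemma 2.** *Assume (2) and (3). There exist a compact convex set $\mathcal C$, a matrix $\Sigma\succ0$, an invertible $2\times2$ matrix $\Gamma$, a number $\tau\in(0,1)$ and a symmetric matrix function $B$ such that:*

1. *$\Gamma^{-1}\mathcal C\subset\mathcal T$ and $0\prec A\prec I$;*
2. *$I+AB(x)=\Gamma p(x)c(x)^\top$ for some function $c:\mathbb R\to\mathbb R^2$;*
3. *$\int B\,d\nu=0$, and the entries of $B$ are polynomials of degree at most two divided by a common quadratic without real roots;*
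4. *$\int B\Phi B\,d\nu=\Sigma$;*
5. *$\int B(A-A^2)B\,d\nu\preceq\tau I$.*

The proof is in Subsection 9.2. Properties 1 and 2 turn a fixed point of Algorithm 1 into a positive element of $\mathcal L$. Properties 3 and 4 keep the rows of the iterates asymptotically distributed as $\mathcal N(0,\Sigma)$. Property 5 makes successive iterates approach each other.

### 5.2 Convergence Analysis

In the limit of large $n$, the mean squared difference between successive iterates decays like $\tau^k$. This yields the following statement.

**Lemma 3.** *Assume (A1), (A2) and $m>0$. There is a constant $M\ge3$, depending only on $\nu$, such that*

$$
\frac1{\sqrt n}\operatorname{dist}\bigl(\mathcal L,\,[2,M-1]^{2n}\bigr)\to0\quad\text{in probability,}
$$

*where the distance is Euclidean.*

The proof is in Subsection 9.3. When $m<0$, we apply the lemma to $-K$ and denote its constant by $M$ as well.

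## 6 Capacity

We can now prove the main results. The first concerns the trained machine. We use the scaling $\lambda=\ell/n$, as in the experiments of [23].

**Theorem 6.1.** *Assume (A1), (A2) and $\sup_n\|K\|_{\mathrm{op}}<\infty$. Fix any $\ell>0$ and let $\lambda=\ell/n$. With high probability:*

- *if $m>0$, then $\operatorname{Loss}(w_\star)\le P(w_\star)\le M^2\ell$;*
- *if $m<0$, then $\operatorname{Loss}(w_\star)\ge1/M$.*

Since $M$ does not depend on $\ell$, weak regularization drives the loss to zero in the first case and cannot do so in the second.

**Proof.** Let $\sigma$ be the sign of $m$. By Lemma 3 and the bound on $\|K\|_{\mathrm{op}}$, there are $b,f\in[2,M-1]^n$ such that $\|Gb-\sigma f\|/\sqrt n\to0$ in probability.

If $m>0$, the feasible vector $Yb$ satisfies $P(Yb)\le M^2\ell/2+\|Gb-f\|/\sqrt n$.

If $m<0$, we use $b/M\in[0,1]^n$ as a dual variable. For $a:=Yw_\star\ge0$,

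$$
\operatorname{Loss}(w_\star)\ge\frac{\langle b,\mathbf 1-Ga\rangle}{Mn}
\ge\frac2M-\frac{\|Gb+f\|\,\|a\|}{Mn}.
$$

Since $P(w_\star)\le P(0)=1$, we have $\|a\|^2\le2n/\ell$. The last term thus tends to zero in probability. ∎

The second result concerns exact separation. It needs no bound on the norm of the matrix or of the weights.

**Theorem 6.2.** *Assume (A1)–(A3). With high probability:*

- *if $m>0$, the labeling is realizable, and some $w$ satisfies $1\le y_iw_i\le M$ and $1\le y_i(Kw)_i\le M$ for all $i$;*
- *if $m<0$, every nonzero feasible $w$ satisfies $y_i(Kw)_i<0$ for at least $\kappa^2n/(M+1)^2$ indices $i$.*

**Proof.** Let $\sigma$ be the sign of $m$, and let $\mathcal L_\sigma$ be the graph of $\sigma G$. Its orthogonal complement is $\{(-\sigma Gv,v)\}$. By (A3), every $g\in\mathcal L_\sigma^\perp$ satisfies $\|g\|\le\|g\|_1/(\kappa\sqrt n)$. For any $q\in\mathbb R^{2n}$, duality of norms then gives

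$$
\operatorname{dist}_\infty(q,\mathcal L_\sigma)
=\max\{\langle q,g\rangle\mid g\in\mathcal L_\sigma^\perp,\ \|g\|_1\le1\}
\le\frac{\operatorname{dist}(q,\mathcal L_\sigma)}{\kappa\sqrt n}.
$$

By Lemma 3, with high probability there is a vector $u$ with $(u,\sigma Gu)\in[1,M]^{2n}$. If $m>0$, take $w:=Yu$.

If $m<0$, take any nonzero $a\ge0$ and split $f:=Ga$ into its positive and negative parts, $f=f_+-f_-$. Then

$$
\|f_+\|_1-M\|f_-\|_1\le\langle u,f\rangle=\langle Gu,a\rangle\le-\|a\|_1.
$$

Hence $f\ne0$, and (A3) gives

$$(M+1)\|f_-\|_1\ge\|a\|_1+\|f\|_1\ge\kappa\sqrt n\,\|f\|.$$

If $f$ has $n_-$ negative entries, then $\|f_-\|_1\le\sqrt{n_-}\,\|f\|$. The claim follows. ∎

**Corollary 6.3.** *Let $K$ be orthogonally invariant and satisfy (A1) almost surely. For any fixed sequence of labelings, the conclusions of Theorem 6.2 hold with high probability over $K$. In particular, if $m\ne0$, the value of the zero-sum game with payoff matrix $K$ has the sign of $m$ with high probability.*

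**Proof.** For uniform $y$, combine Lemma 1, Theorem 6.2 and dominated convergence. The law of $YKY$ is the same for every $y$, so the conclusion holds for each fixed labeling. For $y=\mathbf 1$, the vector $u/\|u\|_1$ from the preceding proof is a mixed strategy that certifies the sign of the value. ∎

When $m=0$, the limit $\nu$ does not decide the outcome. Indeed, the corollary applied to $K\pm tI$ and a diagonal argument give a sequence $t_n\to0$ for which $K+t_nI$ and $K-t_nI$ have opposite outcomes.

## 7 Examples

The matrices in this section are orthogonally invariant.

### 7.1 Spectrum Shift

A standard repair of an indefinite similarity replaces $K$ by $K+tI$ [5]. All labelings become realizable when $t$ exceeds minus the smallest eigenvalue. By Corollary 6.3, a typical labeling already becomes realizable when $t>-m$, and it is not realizable when $t<-m$. For the semicircle law on $[-2,2]$, the first requirement forces $t\ge2$, whereas any $t>0$ meets the second.

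### 7.2 Extension of Cover's Capacity

Let $Z\in\mathbb R^{d\times n}$ have independent standard Gaussian entries, with $n/d\to\alpha\in(0,2)$. Consider the linear kernel with each self-similarity reduced by $t$, that is, $K:=Z^\top Z/d-tI$. Subsection 9.4 shows that

$$m=1-\frac\alpha2-t. \tag{6}$$

For $0<t<1$, the critical number of examples per dimension is therefore

$$\alpha_c=2(1-t).$$

At $t=0$, realizability is ordinary linear separability, and the formula gives Cover's value $2$. The capacity falls linearly to zero as the self-similarities are removed.

### 7.3 A Few Negative Eigenvalues

Let $0<\epsilon<1/2$ and $L>1$. Let $\nu$ have mass $(1-\epsilon)/2$ at each of $L$ and $1/L$, and mass $\epsilon$ at $-1$. With $\beta:=2L/(1+L^2)$, Subsection 9.4 shows that

$$m=\frac{(1-\epsilon)\beta-\epsilon}{1-\epsilon-\epsilon\beta}. \tag{7}$$

This is negative whenever $L\ge2/\epsilon$.

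For instance, take $\epsilon=0.01$ and $L=1000$. Then 99% of the eigenvalues are positive, and the negative ones make up about 0.002% of the sum of the absolute eigenvalues. Conventional SVM-pairwise fits every labeling. Yet for a typical labeling, every sign-constrained classifier errs on a constant fraction of the training set. Conversely, $-K$ realizes almost all labelings, although 99% of its eigenvalues are negative.

## 8 Conclusion

In this paper, we determined when sign-constrained SVM-pairwise can fit a typical labeling of a symmetric similarity matrix with generic eigenvectors. The transition occurs where the Cauchy location of the spectrum changes sign.

Our results concern random labels and the training set. They do not by themselves explain the gains in prediction reported in [23]. We have also not treated spectra with an atom of mass $1/2$ or more, and we do not know whether (A3) can be omitted from the statement on realizability. These questions and the behavior near $m=0$ are left for future work.

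## 9 Derivations and Proofs

### 9.1 Proof for Lemma 1

Condition on $\Lambda$, and let $\nu_n$ be its empirical distribution. Negating a column of $O$ does not change $K$, so we may take $O$ uniform on $SO(n)$. On this group, a function that is $C$-Lipschitz in the Frobenius norm deviates from its mean by at least $t$ with probability at most $2\exp(-c_0nt^2/C^2)$, where $c_0>0$ is universal [19, Chapter 5].

**Condition (A2):** The $(i,i')$ entry of $O(\Lambda-zI)^{-j}O^\top$ is $2|\operatorname{Im}z|^{-j}$-Lipschitz in $O$, and its mean is $\delta_{ii'}\,n^{-1}\operatorname{tr}(\Lambda-zI)^{-j}$. On a compact subset of $\mathbb C\setminus\mathbb R$, the entries are also Lipschitz in $z$, uniformly in $n$. A union bound over the entries and over a $1/n$-net of such a set, followed by the Borel–Cantelli lemma, gives (A2).

**Condition (A3):** Fix a unit vector $(v,v')\in\mathbb R^{2n}$. Its squared distance to the graph of $K$ is

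$$\bigl\|(I+\Lambda^2)^{-1/2}(O^\top v'-\Lambda O^\top v)\bigr\|^2.$$

This function of $O$ is $3$-Lipschitz, and its mean is

$$\sum_{i=1}^n\int\frac{(v_i'-xv_i)^2}{1+x^2}\,d\nu_n(x).$$

Since $\nu$ is not a point mass, the limiting quadratic form in $(v_i,v_i')$ is positive definite. Thus for large $n$ the mean is at least $8\eta^2$, where $\eta\in(0,1)$ depends only on $\nu$. The distance is then below $2\eta$ with probability at most $2e^{-c_1n}$, with $c_1>0$ depending only on $\nu$.

The unit vectors with at most $k$ nonzero entries have an $\eta$-net of size at most $\binom{2n}{k}(3/\eta)^k$. Take $k=\lceil c_2n\rceil$, with $c_2>0$ so small that this size is at most $e^{c_1n/2}$ for large $n$. Almost surely, for all large $n$, every such vector is then at distance at least $\eta$ from the graph.

Let $g$ be a unit vector in the graph. Let $g'$ keep its $k$ entries of largest absolute value, and put $\Delta:=\|g-g'\|$. Then $\Delta\ge\eta\|g'\|\ge\eta(1-\Delta)$, so $\Delta\ge\eta/2$. The entries of $g-g'$ are at most $\|g\|_1/k$ in absolute value, so $\Delta^2\le\|g\|_1^2/k$. This proves (A3) with $\kappa=\eta\sqrt{c_2}/2$. ∎

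### 9.2 Proof for Lemma 2

We first construct $B$ from any symmetric matrix $A$ near $I/2$. We then take $\mathcal C$ from a family of perturbed quadrants and use Brouwer's theorem to obtain Property 4. A trace identity will show that Property 5 follows.

**Step 1: Construction of $B$.** For a small traceless symmetric matrix $X$, put

$$H:=I+X,\qquad v(x):=\frac{Hp(x)}{\|Hp(x)\|}.$$

The map $X\mapsto\int vv^\top d\nu$ is smooth and takes values in the symmetric matrices of trace one. By (2), it sends $0$ to $I/2$, and its derivative there is

$$X\mapsto X-2\int(e^\top Xe)\,ee^\top d\nu.$$

If $X$ has eigenvalues $\pm\mu\ne0$, the Frobenius inner product of this matrix with $X$ is $2\int\bigl(\mu^2-(e^\top Xe)^2\bigr)d\nu$. The integrand is non-negative and vanishes only on the two eigenlines of $X$, so the integral is positive by (3). The derivative is therefore invertible.

By the inverse function theorem, for $A$ near $I/2$ we can choose $H$ continuously in $A$, with $H=I$ at $A=I/2$, so that

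$$\tau\int vv^\top d\nu=I-A,\qquad\text{where }\tau:=2-\operatorname{tr}A.$$

Define

$$
N:=(A-A^2)^{1/2},\qquad \Gamma:=AN^{-1}H,\qquad
B(x):=N^{-1}\bigl(\tau\,v(x)v(x)^\top-(I-A)\bigr)N^{-1}.
$$

Property 3 holds, with denominator $\|Hp(x)\|^2$. Since $N^{-1}(I-A)N^{-1}=A^{-1}$, we have $I+AB=\tau AN^{-1}vv^\top N^{-1}$, which gives Property 2. Using $(vv^\top)^2=vv^\top$, we also find

$$
\int BN^2B\,d\nu=N^{-1}\bigl(\tau(I-A)-(I-A)^2\bigr)N^{-1}=I-\varphi A^{-1}, \tag{8}
$$

where $\varphi:=\operatorname{tr}A-1=1-\tau$. Because $A^{-1}\succeq I$, Property 5 holds with $\tau\in(0,1)$ as soon as $\varphi>0$.

**Step 2: A trace identity.** Let $A$ and $\Phi$ now come from a pair $(\mathcal C,\Sigma)$ through (4), with $A$ near $I/2$. Put

$$\Sigma':=\int B\Phi B\,d\nu,\qquad \psi:=\mathbb E\langle h(\xi),h(\xi)-\xi\rangle.$$

By (5),

$$\operatorname{tr}\Phi=\mathbb E\|h(\xi)\|^2-\operatorname{tr}(A^2\Sigma)=\psi+\operatorname{tr}(N^2\Sigma).$$

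By (8), $\operatorname{tr}(N^2\Sigma')=\operatorname{tr}\Phi-\varphi\operatorname{tr}(A^{-1}\Phi)$. Hence

$$
\operatorname{tr}\bigl(N^2(\Sigma'-\Sigma)\bigr)=\psi-\varphi\operatorname{tr}(A^{-1}\Phi). \tag{9}
$$

**Step 3: A family of sets.** Let $F(x):=2e(x)e(x)^\top-I$ be the reflection in the line of $e(x)$. For unit vectors $u,u'\in\mathbb R^2$, the equation $u^\top F(x)u'=0$ confines $e(x)$ to two lines. By (3) and compactness,

$$2\gamma:=\min_{\|u\|=\|u'\|=1}\int(u^\top Fu')^2d\nu>0.$$

Thus $\int FWF\,d\nu\succeq2\gamma I$ for every $W\succeq0$ of trace one. This integral has trace one too, so the compact convex set

$$\mathcal K:=\{\Sigma\mid\Sigma\succeq\gamma I,\ \operatorname{tr}\Sigma=1\}$$

is nonempty.

For $0\le\delta<\pi/4$, let $S_\delta$ be the closed cone of polar angles $[-\delta,\pi/2+\delta]$. With $\mathbf 1:=(1,1)^\top$ and $\theta,\rho\ge0$, we take

$$\mathcal C:=\theta\mathbf 1+\{\zeta\in S_\delta\mid\rho\|\zeta\|\le1\}.$$

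The parameter $\delta$ widens the quadrant, $\theta$ moves it away from the origin, and $\rho$ truncates it. The projection $h(\zeta)$ is jointly continuous in $(\zeta,\delta,\theta,\rho)$ and grows at most linearly in $\zeta$. By (5) and dominated convergence, $A$, $\Phi$, $\varphi$ and $\psi$ are continuous in $(\Sigma,\delta,\theta,\rho)$.

At $\delta=\theta=\rho=0$ we have $h(\zeta)=\max(\zeta,0)$ entrywise. For every $\Sigma\in\mathcal K$, this gives

$$A=I/2,\qquad \Gamma=I,\qquad B=2F,\qquad r(\zeta)=\tfrac12(|\zeta_1|,|\zeta_2|)^\top.$$

Here $4\Phi$ has trace one, so $\Sigma'\succeq2\gamma I$ and $\operatorname{tr}\Sigma'=1$.

By uniform continuity and the inclusion in (2), there is $\theta_0\in(0,\pi/4)$ with the following property. For all $\Sigma\in\mathcal K$ and $\delta,\theta,\rho\in[0,\theta_0]$, Step 1 applies, $0\prec A\prec I$, and

$$
\operatorname{tr}\Sigma'>0,\qquad \Sigma'/\operatorname{tr}\Sigma'\in\mathcal K,\qquad
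\Gamma^{-1}(S_\delta\setminus\{0\})\subset\mathcal T. \tag{10}
$$

In particular $\Phi\ne0$, so $\operatorname{tr}(A^{-1}\Phi)>0$.

**Step 4: Choice of $\delta$ and $\rho$.** First let $\rho=0$. At $\delta=0$ and $\theta=\theta_0$,

$$\varphi=\mathbb P(\xi_1>\theta_0)+\mathbb P(\xi_2>\theta_0)-1<0.$$

By compactness of $\mathcal K$, we can fix $\delta\in(0,\theta_0]$ so that $\varphi<0$ at $\theta=\theta_0$ for every $\Sigma\in\mathcal K$.

The dual cone $S_\delta^*$ has polar angles $[\delta,\pi/2-\delta]$. At $\theta=0$, the trace of $\nabla h$ is almost everywhere equal to $2$ on $S_\delta$, to $0$ on $-S_\delta^*$, and to $1$ elsewhere. Since $\xi$ and $-\xi$ have the same law,

$$\varphi=\mathbb P(\xi\in S_\delta)-\mathbb P(\xi\in S_\delta^*)>0.$$

For $\theta>0$, the vector $h(\xi)-\xi$ lies in $S_\delta^*\subset Q$, is orthogonal to $h(\xi)-\theta\mathbf 1$, and is nonzero with positive probability. Hence

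$$\psi=\theta\,\mathbb E\langle\mathbf 1,h(\xi)-\xi\rangle>0.$$

Strict inequalities between continuous functions on a compact set survive small perturbations. We can therefore fix $\rho\in(0,\theta_0]$ so that, for every $\Sigma\in\mathcal K$:

- (a) $\varphi>0\ge\psi$ at $\theta=0$;
- (b) $\varphi<0<\psi$ at $\theta=\theta_0$;
- (c) $\max(\varphi,\psi)>0$ for all $\theta\in[0,\theta_0]$.

The inequality $\psi\le0$ in (a) needs no perturbation argument, since it holds for the projection onto any closed convex set containing the origin.

**Step 5: The fixed point.** Let $\Pi$ be the projection of $\mathbb R$ onto $[0,\theta_0]$. By (10),

$$(\Sigma,\theta)\mapsto\bigl(\Sigma'/\operatorname{tr}\Sigma',\ \Pi(\theta+1-\operatorname{tr}\Sigma')\bigr)$$

is a continuous map of $\mathcal K\times[0,\theta_0]$ into itself. It has a fixed point by Brouwer's theorem. At this point $\Sigma'=\omega\Sigma$ with $\omega:=\operatorname{tr}\Sigma'$, and (9) reads

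$$(\omega-1)\operatorname{tr}(N^2\Sigma)=\psi-\varphi\operatorname{tr}(A^{-1}\Phi).$$

If $\theta=0$, the fixed point equation gives $\omega\ge1$, whereas (a) gives $\omega<1$. If $\theta=\theta_0$, the equation gives $\omega\le1$, whereas (b) gives $\omega>1$. Thus $0<\theta<\theta_0$, which forces $\omega=1$. This is Property 4.

It follows that $\psi=\varphi\operatorname{tr}(A^{-1}\Phi)$, so $\psi$ and $\varphi$ have the same sign. Both are positive by (c), and (8) gives Property 5. Finally, $\theta>0$ and $\rho>0$ make $\mathcal C$ a compact subset of $S_\delta\setminus\{0\}$, so (10) gives Property 1. ∎

### 9.3 Proof for Lemma 3

We use the following special case of [11, Theorem 2].

**State evolution (Dudeja, Sen and Lu).** *Fix $T$. Let $\Psi_1,\dots,\Psi_T$ be deterministic symmetric $n\times n$ matrices with bounded operator norms, and suppose that $n^{-1}\operatorname{tr}(\Psi_t\Psi_{t'})\to\Omega_{tt'}$. Suppose also that, for every $\epsilon>0$, the largest absolute entries of $\Psi_t$ and of $\Psi_t\Psi_{t'}-n^{-1}\operatorname{tr}(\Psi_t\Psi_{t'})I$ are $O(n^{-1/2+\epsilon})$.*

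*Let $Y$ be a diagonal matrix of independent uniform signs. Let the rows of $\Xi^0$ be independent copies of a Gaussian vector $\xi^0$, independent of $Y$. For Lipschitz functions $f_t$ acting on rows, define*

$$z^t:=Y\Psi_tY\,f_t(z^1,\dots,z^{t-1};\Xi^0).$$

*Let $(Z_1,\dots,Z_T)$ be centered Gaussian and independent of $\xi^0$, with covariances defined recursively by*

$$\mathbb E\,Z_tZ_{t'}=\Omega_{tt'}\,\mathbb E\,U_tU_{t'},\qquad U_t:=f_t(Z_1,\dots,Z_{t-1};\xi^0).$$

*If $\mathbb E\,Z_{t'}U_t=0$ whenever $t'<t$, then the empirical distribution of the rows of $(z^1,\dots,z^T)$ converges in probability, in the Wasserstein-2 distance, to the law of $(Z_1,\dots,Z_T)$.*

**Step 1: The Gaussian limit.** Run Algorithm 1 with the objects of Lemma 2. Each spectral step consists of the four products $B_{jl}(G)R^k_l$, which we regard as four of the iterates $z^t$. To the product with $B_{jl}$ we associate

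$$\Psi:=B_{jl}(K)-n^{-1}\operatorname{tr}\bigl(B_{jl}(K)\bigr)I.$$

The entries of $B$ are bounded and continuous with mean zero under $\nu$. By (A1), $B_{jl}(G)=Y\Psi Y+o(1)I$. Since $r$ is Lipschitz, the term $o(1)I$ changes any fixed iterate by $o(\sqrt n)$ in probability, and we may ignore it.

By Property 3, there is a non-real $z$ such that the entries of $B$ and their pairwise products are linear combinations of $1$, $(x-z)^{-1}$, $(x-z)^{-2}$ and their conjugates. Hence (A2) gives the required bounds on the entries. By (A1), the limits $\Omega$ are the integrals $\int B_{jl}B_{j'l'}\,d\nu$.

The state evolution thus defines centered, jointly Gaussian vectors $\xi^0,\xi^1,\dots\in\mathbb R^2$ with

$$
\mathbb E\,\xi^{k+1}(\xi^{k'+1})^\top=\int B\;\mathbb E\bigl[r(\xi^k)r(\xi^{k'})^\top\bigr]B\,d\nu. \tag{11}
$$

By Property 4 and induction, each $\xi^k$ has covariance $\Sigma$. If a centered variable $Z$ is jointly Gaussian with $\xi^k$, then $\mathbb E[Z\mid\xi^k]$ is linear in $\xi^k$, and (5) gives

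$$\mathbb E\,Z\,r(\xi^k)=0. \tag{12}$$

This verifies the last hypothesis of the cited theorem. Put $D_k:=\mathbb E(\xi^{k+1}-\xi^k)(\xi^{k+1}-\xi^k)^\top$. For each $k\ge1$, we conclude that

$$n^{-1}\|\Xi^{k+1}-\Xi^k\|_F^2\to\operatorname{tr}D_k\quad\text{in probability.} \tag{13}$$

**Step 2: Contraction.** Write $\Delta\xi$, $\Delta h$ and $\Delta r$ for the differences of the identity, $h$ and $r$ between $\xi^{k+1}$ and $\xi^k$. Then $\Delta h=A\Delta\xi+\Delta r$, and $\mathbb E\,\Delta r\,\Delta\xi^\top=0$ by (12).

A projection onto a convex set satisfies $\|\Delta h\|^2\le\langle\Delta h,\Delta\xi\rangle$. Taking expectations gives $\operatorname{tr}(A^2D_k)+\mathbb E\|\Delta r\|^2\le\operatorname{tr}(AD_k)$. With $N^2=A-A^2$, this reads

$$\mathbb E\|\Delta r\|^2\le\operatorname{tr}(N^2D_k).$$

By (11), $D_{k+1}=\int B\,\mathbb E[\Delta r\,\Delta r^\top]B\,d\nu$. Property 5 therefore gives

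$$\operatorname{tr}(N^2D_{k+1})\le\tau\,\mathbb E\|\Delta r\|^2\le\tau\operatorname{tr}(N^2D_k).$$

Since $N^2\succ0$ and $\tau<1$, we have $\operatorname{tr}D_k\to0$.

**Step 3: Return to the graph.** Consider

$$V^k:=R^k+\Xi^{k+1}A=(I+AB)(G)R^k.$$

By Property 2, $V^k=(u,Gu)(\Gamma J)^\top$ with $u:=c_1(G)R^k_1+c_2(G)R^k_2$. On the other hand, $h(\Xi^k)=R^k+\Xi^kA$ has all its rows in $\mathcal C$. The difference between these two matrices is $(\Xi^{k+1}-\Xi^k)A$. Writing $\mathcal C_0:=(\Gamma J)^{-1}\mathcal C$, we obtain

$$\operatorname{dist}(\mathcal L,\mathcal C_0^{\,n})\le\|(\Gamma J)^{-1}\|_{\mathrm{op}}\,\|\Xi^{k+1}-\Xi^k\|_F.$$

The left side does not depend on $k$. By (13) and Step 2, it is $o(\sqrt n)$ in probability.

By Property 1, $\mathcal C_0$ is a compact subset of $(0,\infty)^2$, and it was constructed from $\nu$ alone. Some positive multiple of it lies in $[2,M-1]^2$ for a suitable $M\ge3$. Since $\mathcal L$ is a linear subspace, the lemma follows. ∎

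### 9.4 Derivations for (6) and (7)

**Equation (6):** It suffices to treat $t=0$, where $\nu$ is the Marchenko–Pastur law with ratio $\alpha$. Its only possible atom has mass $\max(0,1-1/\alpha)<1/2$. Its Cauchy transform $g(z):=\int(z-x)^{-1}d\nu(x)$ satisfies

$$z=\frac1{g(z)}+\frac1{1-\alpha g(z)}.$$

The equations (1) are equivalent to $g(m+is)=1/(2is)$. With $b:=\alpha/(2s)$, substitution gives $m-is=1/(1+ib)$. Hence $m=1/(1+b^2)$ and $s=b/(1+b^2)$, so that $\alpha/2=sb=1-m$. ∎

**Equation (7):** By uniqueness, it suffices to find a solution of (1) with $s^2=1-m^2$. The denominators in (1) then equal $x^2-2mx+1$. Summing over the three atoms turns the two equations into

$$
(1-\epsilon)\frac{\beta-m}{1-m\beta}=\epsilon,\qquad
(1-\epsilon)\frac{1-m^2}{1-m\beta}+\epsilon(1-m)=1.
$$

The first equation is solved by (7), which lies in $(-1,1)$. The second follows from the first, because $1-m^2=(1-m\beta)+m(\beta-m)$. ∎
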